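# 有向网络上分布式梯度控制器可容许的时延下界的精确上限

Claude

*Autonomous unpublished manuscript*

**摘要:** 本文研究强连通有向网络上带有公共时变通信时延的分布式梯度控制器, 确定在时延的变化方式可以自由选取时, 时延的下界最大能有多大. 假设时延有界且导数不超过 $h$, 局部目标函数为凸且梯度满足 Lipschitz 条件, 最优解集非空有界, 增益非负、趋于零且积分发散. 当 $0\le h\le1$ 时, 该上限恰好等于网络的常时延裕度; 当 $h>1$ 时, 该上限为无穷大.

**关键词:** 通信时延; 分布式优化; 有向网络; 不稳定性

# The largest minimum delay that a distributed gradient controller can tolerate on a directed network

**Abstract:** Yang, Pan, Zhang and Chen proposed a distributed gradient controller for unbalanced digraphs with a common bounded delay satisfying $\dot\tau(t)\le h\le1$. We determine how large $\inf_t\tau(t)$ can be when the delay varies in the most favorable way. The graph is strongly connected, the objectives are convex with Lipschitz gradients, the optimal set is nonempty and bounded, and the gain is nonnegative, vanishing and not integrable. For $0\le h\le1$, the supremum is exactly the constant-delay margin $\tau^*=\min_\lambda(\pi/2-|\arg\lambda|)/|\lambda|$, taken over the nonzero Laplacian eigenvalues. Every such delay with $\inf_t\tau(t)>\tau^*$ causes exponential divergence for suitable quadratic objectives. For every $h>1$, the supremum is infinite: we construct smooth periodic delays with arbitrarily large minimum under which the same controller converges.

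**Key words:** communication delay; distributed optimization; directed network; instability

## 1 Introduction

In distributed optimization, agents minimize a sum of private functions by combining gradient steps with a consensus protocol [1–2]. Messages take time to arrive, so many versions with communication delay have been analyzed [3–5]. Yang et al. [6] proposed a controller for unbalanced digraphs that divides each gradient by an entry of the left null vector of the Laplacian. Their delay satisfies $0\le\tau(t)\le d$ and $\dot\tau(t)\le h\le1$, and their analysis asks that $d$ be small.

For a constant delay, the consensus part of this controller is exponentially stable exactly below a known margin $\tau^*$ [7–8]. For varying delays, most results give conditions under which all delays in a class are harmless. Examples are the consensus bounds of [9] and the $3/2$ criteria discussed in [10–11]. Showing that such a bound is sharp takes only one harmful delay. This leaves open whether a result like that of [6] could hold for well-chosen delays far above $\tau^*$.

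There are reasons to think that it might. Variation of a delay can remove an instability [12], and rapid variation has been used for stabilization through averaging [13]. Deliberately lengthening delays can also help some consensus protocols [14].

Ruling this out presents three difficulties. Firstly, every delay must be treated, including aperiodic ones, so no characteristic equation is available. Secondly, stability is not monotone in the delay: $\dot z(t)=-z(t-\tau(t))$ is stable for $\tau\equiv1.55$ and unstable for some $\tau(t)\le1.55$, because the constant $3/2$ is sharp [10]. Thirdly, a directed network has complex eigenvalues, to which sign-counting arguments for real equations do not apply.

This paper shows that the answer changes exactly at $h=1$. If $h\le1$, no bounded delay with $\inf\tau>\tau^*$ is tolerated. If $h>1$, the minimum of a tolerated delay can be arbitrarily large. Both statements concern strongly connected graphs and convex objectives with Lipschitz gradients, under Assumptions 1–4 below.

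The closest work known to us on the first statement is by Mallet-Paret and Nussbaum [15]. They proved positivity of exterior powers of real scalar delay equations, and deduced lower bounds on Floquet multipliers when the coefficients are periodic and the feedback coefficient has a pointwise lower bound. Compared with [15], we allow a complex coefficient, assume no periodicity, and obtain the sharp threshold from a lower bound on the varying delay. Compared with [13], our stabilizing delays do not rely on rapid variation, since $\dot\tau$ need exceed one only by an arbitrarily small amount. Compared with [6], we determine the limit beyond which no delay of the class used there can work.

Sec. 2 contains the assumptions and two lemmas on linear delay equations. Sec. 3 proves the results for the controller. Sec. 4 gives two examples, including the network of [6], and Sec. 5 concludes.

## 2 Notations and Preliminaries

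The Euclidean norm is $\|\cdot\|$, the imaginary unit is $\mathrm i$, and $P_X$ is the projection onto a closed convex set $X$. The graph $G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives from agent $j$. Its Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_{j\ne i}a_{ij}$.

If $G$ is strongly connected, zero is a simple eigenvalue of $L$, with a positive left eigenvector $p$ normalized by $\sum_ip_i=1$. The other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. Put

$$\tau_\lambda=\frac{\pi/2-|\arg\lambda|}{|\lambda|},\qquad \tau^*=\min_{2\le k\le N}\tau_{\lambda_k}. \tag{1}$$

The agents obey $\dot x_i=u_i$ with $x_i\in\mathbb R^n$. They seek a minimizer of $f(s)=\sum_if_i(s)$. With $X=\arg\min f$, the goal is

$$\|x_i(t)-x_j(t)\|\to0,\qquad \|x_i(t)-P_X(x_i(t))\|\to0\qquad\text{for all }i,j. \tag{2}$$

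We use three known facts.

**Lemma 1** [8] Let $\operatorname{Re}\lambda>0$ and let $\tau\ge0$ be constant. All roots of $s+\lambda \mathrm e^{-s\tau}=0$ have negative real parts iff $\tau<\tau_\lambda$.

**Lemma 2** (Landau's theorem [16, Ch. II]) If the Laplace transform of a nonnegative function has a finite abscissa of convergence $\sigma_0$, then it has no analytic continuation to a neighborhood of $\sigma_0$.

**Lemma 3** [17, Thm. 2.1.5] If $\psi$ is convex on $\mathbb R^n$ with $\ell$-Lipschitz gradient, then

$$\frac1{2\ell}\|\nabla\psi(a)-\nabla\psi(b)\|^2\le\psi(a)-\psi(b)-\nabla\psi(b)^{\mathrm T}(a-b)\le\frac\ell2\|a-b\|^2 .$$

**Assumption 1** The delay is continuously differentiable on $[0,\infty)$, with $0<m\le\tau(t)\le d<\infty$ and $\dot\tau(t)\le h$.

**Assumption 2** $G$ is strongly connected. It need not be balanced.

**Assumption 3** Each $f_i$ is convex with $\ell$-Lipschitz gradient, and $X$ is nonempty and bounded.

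**Assumption 4** The gain $\alpha$ is continuous and nonnegative, $\alpha(t)\to0$, and $\int_0^\infty\alpha(t)\,\mathrm dt=\infty$.

We write $g(t)=t-\tau(t)$. When $h\le1$, the function $g$ is nondecreasing, so data are used in the order in which they were produced. Initial histories are continuous functions on $[-d,0]$.

A linear delay equation is called *exponentially stable* if there are $C,\gamma>0$ such that every solution starting at any $t_0\ge0$ satisfies $\|\xi(t)\|\le C\mathrm e^{-\gamma(t-t_0)}\max_{[t_0-d,t_0]}\|\xi\|$ for $t\ge t_0$.

**Lemma 4** Let $\operatorname{Re}\lambda>0$, $\theta=|\arg\lambda|$ and $\tau_\lambda<m\le d$. Put

$$q=\sin\theta+(1-\sin\theta)\Big(\frac m{\tau_\lambda}\Big)^2>1,\qquad \kappa=\frac{\ln q}{7d}.$$

There are a constant $c>0$ and a complex initial history of modulus at most one, both depending only on $\lambda,m,d$, with the following property. For every delay satisfying Assumption 1 with $h\le1$, the solution of

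$$\dot z(t)=-\lambda z(g(t)) \tag{3}$$

satisfies $\max_{[-d,T]}|z|\ge c\,\mathrm e^{\kappa T}$ for all $T\ge0$.

**Proof** Let $\beta=\pi/2-\theta\in(0,\pi/2]$. After rescaling time and conjugating if necessary, we may assume that $\mu:=-\lambda=\mathrm i\mathrm e^{\mathrm i\beta}$. Then $\tau_\lambda=\beta$, and with $\omega=\beta/m<1$ we have

$$q=\cos\beta+\omega^{-2}(1-\cos\beta)\le\omega^{-2}.$$

Define

$$Jw=\mu\bar w,\qquad S=\{w\in\mathbb C:\ \operatorname{Im}w\ge0,\ \operatorname{Im}Jw\ge0\}.$$

The set $S$ is the closed convex sector $0\le\arg w\le\pi/2+\beta$. The map $J$ is real-linear, $J^2$ is the identity, and $JS=S$. Write $w\succeq w'$ if $w-w'\in S$.

Take the history $z(t)=1+\mathrm i\varepsilon t$ with $\varepsilon=\beta/(2d)<1/2$. Its modulus is at most two, and we divide by two at the end. Let $y=\dot z$, so that $y(t)=\mathrm i\varepsilon$ for $t<0$ and $y(t)=\mu z(g(t))$ for $t\ge0$. Put

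$$K(s,t)=\overline{y(s)}\,y(t).$$

Call $(s,t)$ *admissible* if $t\ge0$ and $g(t)\le s\le t$.

*Step 1: $K(s,t)\in S$ for every admissible pair.* If $s<0$, then $K(s,t)=\varepsilon \mathrm e^{\mathrm i\beta}(1+\mathrm i\varepsilon g(t))$ with $-\beta/2\le\varepsilon g(t)<0$. This number has modulus at least $\varepsilon$ and argument in $[\beta/2,\beta]$. Hence

$$K(s,t)\in S,\qquad \operatorname{Im}K(s,t)\ge\varepsilon\sin(\beta/2)\qquad(s<0). \tag{4}$$

If $0\le s\le t'\le t$, then $y(t)-y(t')=\mu\int_{g(t')}^{g(t)}y(u)\,\mathrm du$, and so

$$K(s,t)-K(s,t')=\int_{g(t')}^{g(t)}JK(u,s)\,\mathrm du. \tag{5}$$

Suppose that $(s,t)$ is admissible. Since $g$ is nondecreasing, every $u$ in this integral satisfies $g(s)\le u\le g(t)\le s$. Thus $(u,s)$ is admissible, and $u+s\le s+t-m$.

We now induct on $j$ over the admissible pairs with $s+t<jm$. For $j=0$ we have $s<0$, and (4) applies. The induction step follows from (4) if $s<0$. If $s\ge0$, it follows from (5) with $t'=s$, because $K(s,s)=|y(s)|^2\in S$.

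This proves the claim, and (5) now also gives

$$K(s,t)\succeq K(s,t')\qquad\text{if }(s,t)\text{ is admissible and }0\le s\le t'\le t. \tag{6}$$

*Step 2: inequalities in which the delay no longer appears.* For $T\ge0$ and $0\le r\le m$, define the energy and the autocorrelation of the velocity by

$$E(T)=\int_0^T|y(s)|^2\mathrm ds,\qquad k_T(r)=\int_0^TK(s,s+r)\,\mathrm ds .$$

Let $A_T(r)=\operatorname{Im}k_T(r)$ and $B_T(r)=\operatorname{Im}Jk_T(r)$. The pairs $(s,s+r)$ are admissible because $\tau\ge m$. So $A_T(r)$ and $B_T(r)$ are nonnegative and nondecreasing in $T$. By the definition of $J$ and the Cauchy–Schwarz inequality,

$$B_T(0)=E(T)\cos\beta,\qquad B_T(m)\le|k_T(m)|\le E(T+d). \tag{7}$$

Apply (5) with $t'=s$ and $t=s+r$, substitute $u=g(s+v)$, and integrate over $s$. This gives

$$k_T(r)=E(T)+\int_0^rJI_T(v)\,\mathrm dv,\qquad I_T(v)=\int_0^TK(g(s+v),s)\,\dot g(s+v)\,\mathrm ds. \tag{8}$$

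Fix $T\ge d$ and $v\in[0,m]$. The integrand of $I_T(v)$ lies in $S$. As $s$ runs over $[0,T]$, the point $u=g(s+v)$ moves monotonically from $g(v)\le v-m$ to $g(T+v)\ge T-d$. Keeping only the part with $u<0$ and using (4), we get

$$\operatorname{Im}I_T(v)\ge\varepsilon(m-v)\sin(\beta/2). \tag{9}$$

For $u\ge0$, the bound $\tau(s+v)\ge m$ says that $u+m-v\le s$. Hence (6) gives $K(u,s)\succeq K(u,u+m-v)$. Keeping only the part with $0\le u\le T-d$, we get

$$I_T(v)\succeq\int_0^{T-d}K(u,u+m-v)\,\mathrm du=k_{T-d}(m-v).$$

Inserting this in (8) yields, for $T\ge d$,

$$A_T(r)\ge\int_0^rB_{T-d}(m-v)\,\mathrm dv,\qquad B_T(r)\ge E(T)\cos\beta+\int_0^rA_{T-d}(m-v)\,\mathrm dv. \tag{10}$$

*Step 3: growth.* Consider the property

$$B_T(r)\ge b\cos(\beta-\omega r)\qquad\text{for all }r\in[0,m]. \tag{11}$$

It holds for $T=d$ with $b=b_0:=\frac12\varepsilon m\sin(\beta/2)$. Indeed, $|y|\ge1$ on $[0,m]$, so $E(d)\ge m\ge b_0$. Then (8) and (9) give

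$$B_d(r)\ge b_0(\cos\beta+r)\ge b_0\cos(\beta-\omega r).$$

Suppose that (11) holds for some $T\ge d$ and $b>0$. The first inequality in (10) gives $A_{T+d}(r)\ge b\omega^{-1}\sin\omega r$. The second then gives, for every $T'\ge T+2d$,

$$B_{T'}(r)\ge E(T')\cos\beta+b\omega^{-2}\big[\cos(\beta-\omega r)-\cos\beta\big]. \tag{12}$$

By (7) and (11) at $r=0$, we have $E(T')\cos\beta\ge b\cos\beta$. Taking $T'=T+2d$ and $r=m$ in (12), and using (7), we obtain

$$E(T+3d)\ge B_{T+2d}(m)\ge qb .$$

Now use (12) with $T'=T+3d$. The bracket is nonnegative and $\omega^{-2}\ge q$, so (11) holds with $(T,b)$ replaced by $(T+3d,qb)$.

It follows that $E((3j+1)d)\ge b_0q^j$ for all $j\ge0$. Since $E(T)\le T\max_{[-d,T]}|z|^2$, the maximum of $|z|$ is at least a constant times $q^{T/(6d)}/\sqrt{1+T}$. The constant depends only on $\beta,m,d$. This proves the lemma. ∎

**Remark 1** For real $\lambda$, Step 1 says that a $2\times2$ determinant formed from two real solutions keeps its sign. This is a form of the second-order positivity in [15]. The sector $S$ and the autocorrelation inequalities (10) are what give the sharp threshold for complex $\lambda$.

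**Lemma 5** Let $M$ be a real square matrix whose eigenvalues have positive real parts. For every $m>0$ and $h>1$ there is a smooth periodic delay with $\tau\ge m$ and $\dot\tau\le h$ such that

$$\dot\xi(t)=-M\xi(t-\tau(t)) \tag{13}$$

is exponentially stable.

**Proof** We record a stretch of the solution and then replay it slowly backwards, with pauses chosen to bring every solution to zero. By increasing $m$, we may assume that $\mathrm em\lambda>1$ for each real eigenvalue $\lambda$ of $M$. Since $-\sigma \mathrm e^{\sigma m}\le1/(\mathrm em)$, the matrix $\sigma \mathrm e^{\sigma m}I+M$ is then invertible for every real $\sigma$.

*Step 1: the recorded values positively span their linear span.* Define a continuous matrix function by

$$Y(t)=[\,I\quad -tM\,]\quad(0\le t\le m),\qquad \dot Y(t)=-MY(t-m)\quad(t>m).$$

Let $\mathcal Y$ be the linear span of the matrices $Y(s)$, $s\ge0$. The matrix $-MY(s)$ is a right derivative of $Y$, so it lies in $\mathcal Y$. As $M$ is invertible, $M\mathcal Y=\mathcal Y$.

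We claim that the convex cone generated by the $Y(s)$ is all of $\mathcal Y$. Otherwise there is a real linear functional $\Phi$ such that $\phi(s)=\Phi(Y(s))$ is nonnegative and not identically zero. For large $\operatorname{Re}\sigma$,

$$\int_0^\infty \mathrm e^{-\sigma t}Y(t)\,\mathrm dt=(\sigma \mathrm e^{\sigma m}I+M)^{-1}\Big[\,\mathrm e^{\sigma m}I\quad \frac{1-\mathrm e^{\sigma m}}{\sigma}M\,\Big].$$

The right side is meromorphic, has no real pole, and tends to zero as $\sigma\to-\infty$ along the real axis. By Lemma 2, the integral $\int_0^\infty \mathrm e^{-\sigma t}\phi(t)\,\mathrm dt$ converges for all real $\sigma$, and hence also tends to zero. But it is positive and increases as $\sigma$ decreases. This contradiction proves the claim.

Apply the claim to a basis of $\mathcal Y$ and to its negatives. We obtain finitely many times $s_1,\dots,s_k$ such that every element of $\mathcal Y$ has the form $\sum_jc_jY(s_j)$ with $c_j\ge0$. Put $\eta=h-1$ and fix $s_*\ge\max\{s_1,\dots,s_k,\eta m\}$.

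*Step 2: a piecewise linear delay that annihilates all solutions.* We define $g_0(t)=t-\tau_0(t)$ on one period. Its values will be either $-m$ or nonnegative. On this period every solution therefore has the form $\xi(t)=Z(t)w$, where $w$ is the column formed by $\xi(0)$ and $\xi(-m)$.

Set $g_0=-m$ on $[0,m)$ and $g_0(t)=t-m$ on $[m,t_1)$, where $t_1=s_*+m$. Then $Z=Y$ on $[0,t_1]$.

In a *sweep*, $g_0$ decreases from $s_*$ to $0$ with slope $-\eta$, pausing for a time $c_j\ge0$ at each $s_j$. A sweep lasts at least $s_*/\eta\ge m$, and it changes $Z$ by

$$-M\Big(\frac1\eta\int_0^{s_*}Y(s)\,\mathrm ds+\sum_jc_jY(s_j)\Big).$$

By Step 1, this can be any element of $\mathcal Y$. Perform one sweep on $[t_1,t_2)$ so that $Z(t_2)=0$, and a second on $[t_2,t_3)$ so that $Z(t_3)=0$. Finally set $g_0=t_2$ on $[t_3,d)$, where $d=t_3+m$. Then $Z=0$ on $[d-m,d]$.

Extend $\tau_0$ to $\mathbb R$ with period $d$. The vector $w$ for the second period is zero, so every solution starting at time $0$ vanishes on $[d,2d]$. On each piece we have $m\le\tau_0\le d$; on the last piece this uses $t_3-t_2\ge m$. All jumps of $g_0$ are upward, including the jump from $t_2$ to $t_3$ at time $d$. Hence $ht-\tau_0(t)=g_0(t)+\eta t$ is nondecreasing.

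*Step 3: smoothing.* Let $\tau$ be the convolution of $\tau_0$ with a smooth probability density of small support. Then $\tau$ is smooth and $d$-periodic, $m\le\tau\le d$, and $\dot\tau\le h$. Moreover $\delta=\int_0^d|\tau-\tau_0|\,\mathrm dt$ can be made arbitrarily small.

Let $\xi$ solve (13) with a history of norm at most one. On $[0,3d]$ it has a Lipschitz constant depending only on $M$ and $d$. On $[d,3d]$ it therefore solves the equation with delay $\tau_0$ up to a residual whose norm has integral $O(\delta)$. The exact solution for $\tau_0$ with the same values on $[0,d]$ vanishes on $[2d,3d]$.

By Gronwall's inequality, $\|\xi\|\le C\delta$ on $[2d,3d]$, where $C$ depends only on $M$ and $d$. Choose $C\delta\le1/2$. Periodicity then gives exponential stability. ∎

**Remark 2** The use of Lemma 2 in Step 1 is the standard Laplace transform argument of oscillation theory [18]. Making the period map finite-dimensional and then annihilating it is an idea from act-and-wait control [19]. There the feedback gain is switched off periodically, whereas here only the delay varies.

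## 3 Main results

The controller of [6] is

$$u_i(t)=-\sum_{j=1}^Na_{ij}\big(x_i(g(t))-x_j(g(t))\big)-\alpha(t)\frac{\nabla f_i(x_i(t))}{p_i}. \tag{14}$$

Under Assumptions 1–4, each initial history gives a unique global solution. Let $\bar x=\sum_ip_ix_i$ and $\xi_i=x_i-\bar x$, and let $L$ act on the agent index. Since $p^{\mathrm T}L=0$,

$$\dot{\bar x}=-\alpha\sum_i\nabla f_i(x_i),\qquad \dot\xi(t)=-L\xi(g(t))+e(t), \tag{15}$$

where $e_i=-\alpha\,[\nabla f_i(x_i)/p_i-\sum_k\nabla f_k(x_k)]$. Both $\xi$ and $e$ lie in the subspace $\sum_ip_i\xi_i=0$.

We call a delay *tolerated* if (2) holds for all objectives and gains satisfying Assumptions 3–4 and all initial histories. For $h\ge0$, define

$$m^*(h)=\sup\{m:\ \text{some tolerated delay satisfies Assumption 1 with }m,\ h\text{ and some finite }d\}.$$

**Theorem 1** Let Assumptions 1, 2 and 4 hold with $h\le1$ and $m>\tau^*$.

1) For $f_i(s)=p_i\|s\|^2/2$, every initial history outside a proper linear subspace gives
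$$\limsup_{t\to\infty}\frac1t\ln\|\xi(t)\|>0.$$
In particular, the delay is not tolerated.

2) For any objectives satisfying Assumption 3, no solution $x$ is uniformly stable. More precisely, there are $c,\kappa>0$, depending only on $L,m,d$, such that for every $T>0$, all sufficiently large $t_0$ and every $\delta>0$, some solution $\tilde x$ starting at $t_0$ satisfies
$$\max_{[t_0-d,t_0]}\|\tilde x-x\|\le\delta,\qquad \max_{[t_0-d,t_0+T]}\|\tilde x-x\|\ge c\,\delta\,\mathrm e^{\kappa T}.$$

**Proof** Choose an eigenvalue $\lambda\neq0$ with $\tau_\lambda=\tau^*$ and a complex unit vector $v$ with $Lv=\lambda v$. Then $p^{\mathrm T}v=0$. We place all solutions built from $v$ in the first coordinate of $\mathbb R^n$.

1) The closed loop is $\dot x=-Lx(g(t))-\alpha x$. It has the complex solution $v\zeta(t)$ whenever $\dot\zeta=-\lambda\zeta(g(t))-\alpha\zeta$.

We remove $\alpha$ by a classical change of time [20]. Extend $\alpha$ to $t<0$ by $\alpha(0)$. Put $\rho(t)=\exp\int_{g(t)}^t\alpha$ for $t\ge0$, and $\rho(t)=\rho(0)$ for $t<0$. The function $\rho$ is continuous and bounded, and $\rho\ge1$. Set

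$$\sigma(t)=\int_0^t\rho,\qquad \zeta(t)=\exp\Big(-\int_0^t\alpha\Big)\,z(\sigma(t)).$$

The equation for $\zeta$ becomes (3) with delayed argument $\sigma\circ g\circ\sigma^{-1}$, which is continuously differentiable and nondecreasing. The new delay is $\int_{g(t)}^t\rho\in[m,\,d\sup\rho]$.

Lemma 4 gives a solution $z$ with a positive upper exponential growth rate. Since $\sigma(t)\ge t$ and $\int_0^t\alpha=o(t)$, the same is true of $\zeta$, and hence of the real or the imaginary part of $v\zeta$. This is a real solution with $\xi=x$. By linearity, the histories with $\limsup t^{-1}\ln\|\xi\|\le0$ form a subspace, and we have shown that it is proper.

2) Apply Lemma 4 to the delay $\tau(t_0+\cdot)$, and call its constants $c_0$ and $\kappa$. They do not depend on $t_0$. The real or the imaginary part of $\delta vz(t-t_0)$ is a solution $\chi$ of $\dot\chi=-L\chi(g(t))$ with history bounded by $\delta$ and

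$$\max_{[t_0-d,t_0+T]}\|\chi\|\ge c_0\delta \mathrm e^{\kappa T}/\sqrt2 .$$

Give $\tilde x$ the history $x+\chi$. The difference $\tilde x-x$ solves the same linear equation up to a term of norm at most $\alpha\ell\|\tilde x-x\|/\min_ip_i$. By Gronwall's inequality,

$$\|\tilde x-x-\chi\|\le C_T\,\delta\sup_{t\ge t_0}\alpha(t)\qquad\text{on }[t_0,t_0+T],$$

with $C_T$ independent of $t_0$ and $\delta$. For large $t_0$ the claim follows with $c=c_0/2$. ∎

**Theorem 2** Let Assumption 2 hold.

1) Every constant delay $0<\tau<\tau^*$ is tolerated.

2) For every $m>0$ and $h>1$, some smooth periodic delay with $\tau\ge m$ and $\dot\tau\le h$ is tolerated. One delay can be chosen to serve any given finite family of graphs, such as all strongly connected graphs on $N$ nodes with weights in $\{0,1\}$.

**Proof** Let $M$ be the restriction of $L$ to $\{v\in\mathbb R^N:p^{\mathrm T}v=0\}$. Its eigenvalues are $\lambda_2,\dots,\lambda_N$. In case 1), equation (13) is exponentially stable by Lemma 1. In case 2), choose the delay by Lemma 5, using the direct sum of the matrices $M$ for a finite family. It remains to show that exponential stability of (13) implies (2).

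Firstly, we bound the disagreement. Put

$$H(t)=1+\sum_i\|\nabla f_i(\bar x(t))\|,\qquad W=H+\|\xi\|.$$

By (15) and Assumption 3, $\|e\|\le C\alpha W$, and $|\dot H|\le C\alpha W$ almost everywhere. After enlarging $C$, variation of constants [21, Ch. 6] gives

$$\|\xi(t)\|\le C_0\mathrm e^{-\gamma(t-t_0)}+C\int_{t_0}^t\mathrm e^{-\gamma(t-s)}\alpha(s)W(s)\,\mathrm ds\qquad(t\ge t_0), \tag{16}$$

where only $C_0$ depends on $t_0$ and on the solution. Fix $t_0$ such that $8C\alpha\le\gamma$ on $[t_0,\infty)$, and let

$$\Omega(t)=\max_{t_0\le s\le t}\mathrm e^{-\gamma(t-s)/2}W(s).$$

Insert the bound $W(s)\le \mathrm e^{\gamma(t-s)/2}\Omega(t)$ in (16) and in the estimate of $\dot H$. For $t_0\le s\le t$ this gives

$$\mathrm e^{-\gamma(t-s)/2}\|\xi(s)\|\le C_0+\tfrac14\Omega(t),\qquad \mathrm e^{-\gamma(t-s)/2}H(s)\le H(t)+\tfrac14\Omega(t).$$

Hence $\Omega(t)\le2(C_0+H(t))$. Using (16) again, together with $\alpha\to0$ and $H\ge1$, we find

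$$\|\xi(t)\|\le C_0\mathrm e^{-\gamma(t-t_0)}+C\,\Omega(t)\int_{t_0}^t\mathrm e^{-\gamma(t-s)/2}\alpha(s)\,\mathrm ds=o(1)H(t). \tag{17}$$

Secondly, we prove optimality. Let $\Delta=f(\bar x)-\min f$ and fix $x^*\in X$. Summing the left inequality of Lemma 3 over $i$ gives $\sum_i\|\nabla f_i(\bar x)-\nabla f_i(x^*)\|^2\le2\ell\Delta$. Thus $H^2=O(1+\Delta)$. The right inequality of Lemma 3 and convexity give, for every $s\in\mathbb R^n$,

$$\nabla f_i(x_i)^{\mathrm T}(\bar x-s)\ge f_i(\bar x)-f_i(s)-\tfrac\ell2\|\xi_i\|^2.$$

Let $V=\frac12\|\bar x-P_X(\bar x)\|^2$. Taking $s=P_X(\bar x)$ and using (15) and (17), we get

$$\dot V\le-\alpha\big(\Delta-\tfrac\ell2\|\xi\|^2\big)\le-\alpha\big(\Delta-o(1)(1+\Delta)\big).$$

Fix $\delta>0$. Since $f$ is convex and $X$ is compact, there is $c_\delta>0$ such that $\Delta\ge c_\delta$ whenever $V\ge\delta$. For large $t$ we therefore have $\dot V\le-\alpha c_\delta/2$ whenever $V\ge\delta$. As $\int_0^\infty\alpha=\infty$, the function $V$ eventually stays in $[0,\delta]$.

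Hence $V\to0$. Then $H$ is bounded, and (17) gives $\xi\to0$. This proves (2). ∎

**Theorem 3** For every strongly connected graph with $N\ge2$ nodes,

$$m^*(h)=\begin{cases}\tau^*,&0\le h\le1,\\ \infty,&h>1.\end{cases}$$

**Proof** For $0\le h\le1$, part 1) of Theorem 2 gives $m^*(h)\ge\tau^*$, and part 1) of Theorem 1 gives $m^*(h)\le\tau^*$. For $h>1$, apply part 2) of Theorem 2. ∎

**Remark 3** The quadratics in Theorem 1 satisfy the assumptions on the objectives in [6]. So no refinement of the Lyapunov–Krasovskii analysis there can cover even one delay of its class with $\inf\tau>\tau^*$. Theorem 2 allows unbounded gradients but requires them to be Lipschitz, so it does not cover the quartic objectives simulated in [6]. Its delays may decrease rapidly, and we give no estimate of their maximum $d$.

## 4 Numerical examples and application

**Example 1** Consider the eight-agent network of [6]. The weights are one, and agents $1,\dots,8$ receive respectively from

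$$\{3,4,7\},\ \{1,8\},\ \{2\},\ \{2,3\},\ \{4,6\},\ \{2\},\ \{6\},\ \{1,5,7\}.$$

Direct expansion gives

$$\det(sI-L)=s(s-1)(s-2)(s^2-5s+5)(s^3-7s^2+18s-17).$$

The largest real eigenvalue is $(5+\sqrt5)/2$, for which $\tau_\lambda\approx0.434$. The complex pair $2.215\pm1.307\mathrm i$ has $\tau_\lambda\approx0.403$. Thus $\tau^*\approx0.403$, and the complex case of Lemma 4 is needed to find the exact limit for this network.

The delay simulated in [6] is $(38+\sin t)/160$. Twice this delay still satisfies $\dot\tau<1$, but its minimum is $0.4625$. By Theorem 1, it causes divergence for the quadratics given there. So does every other bounded, continuously differentiable delay with $\tau\ge0.41$ and $\dot\tau\le1$. By Theorem 2, the same network tolerates some delay with $\tau\ge100$ and $\dot\tau\le1.01$.

**Example 2** This example shows the effect of reusing old data. Take two agents with $a_{12}=1/3$ and $a_{21}=2/3$, so that $\tau^*=\pi/2$. Without the gradient term, $z=x_1-x_2$ satisfies $\dot z(t)=-z(g(t))$.

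For any $m>0$, define a delay of period $3m+4$ by the following table, in which $u=z(-m-1)$ and $w=z(0)$.

| Interval | $g(t)$ | $\dot z$ | $z$ at the right endpoint |
|---|---|---|---|
| $[0,m)$ | $-m-1$ | $-u$ | $w-mu$ |
| $[m,m+1)$ | $0$ | $-w$ | $-mu$ |
| $[m+1,2m+1)$ | $-m-1$ | $-u$ | $-2mu$ |
| $[2m+1,2m+4)$ | $m+1$ | $mu$ | $mu$ |
| $[2m+4,3m+4)$ | $-m-1$ | $-u$ | $0$ |

In the next period, $u$ and $w$ are replaced by $z(2m+3)$ and $z(3m+4)$, which are both zero. Every solution therefore vanishes from time $3m+4$ on, although $m\le\tau(t)\le4m+5$. This short schedule lets $g$ jump backwards. The sweeps of Lemma 5 achieve the same effect with arbitrarily slow backward motion.

## 5 Conclusion

Under Assumptions 1–4, we have determined the supremum of the minimum delays that the controller of [6] can tolerate. When $\dot\tau\le1$, no variation of a bounded delay raises it above the constant-delay margin of the directed network. When $\dot\tau$ may exceed one by any fixed amount, the supremum is infinite. The boundary case $\inf\tau=\tau^*$ and delays that differ between links are not treated here.
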